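\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Near-MAP Decoding of Time-Invariant Binary Convolutional Codes on Symmetric Channels in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bahl-Cocke-Jelinek-Raviv (BCJR) maximum a posteriori probability (MAP) decoder of a convolutional code of memory $n$ works on $2^n$ states. We show that this cost can be avoided on typical received sequences, whatever the generator polynomials are. We consider binary linear time-invariant encoders with a fixed number of inputs and outputs, uniform information bits, and symmetric memoryless channels of any noise level. For a frame of length $K\ge n$ that starts in the zero state and is not terminated, a randomized decoder reproduces all the BCJR a posteriori probabilities to within $\delta$, with probability $1-\delta$, in $\exp(O((nK\ln(K/\delta))^{1/3}\ln^2K))$ operations. For polynomially small $\delta$ this is at most $\exp(n^{2/3+o(1)})$ when $K=O(n)$, and $2^{o(n)}$ when $K\le n^{2-c}$ for a fixed $c>0$. For minimal encoders, channels with capacity bounded away from zero, and terminated frames of polynomial length, a decision-feedback version also needs at most $\exp(n^{2/3+o(1)})$ operations. Up to a logarithmic factor and an additive $\delta$, it meets the first-event union bound of Viterbi decoding on the same channel with an arbitrarily small fixed fraction of outputs erased. The decoders use the code only by running its encoder.
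\end{abstract}

\section{Introduction}

The convolutional codes of Elias \cite{elias} are encoded by a shift register of $n$ cells. Their optimal decoders are far larger. The Viterbi algorithm \cite{viterbi} finds the maximum-likelihood (ML) sequence, and the BCJR algorithm \cite{bcjr} finds the a posteriori probability (APP) of each symbol. Both update $2^n$ state metrics at every step, and this has confined optimal decoding to short memories.

Li, You, Liew and Vucetic \cite{li} sought to make the decoder as simple as the encoder. For rate-1 codes without a priori information, they represented the BCJR recursions by dual encoders acting on logarithms of soft symbol estimates, and they suggested that other trellis codes should admit similar simplifications. The length of their dual encoder is the period of the feed-forward polynomial, which is $2^n-1$ when that polynomial is primitive. The extension to rate $1/2$ by Li, Yue and Vucetic \cite{lmap} also uses of the order of $2^n$ registers. For a general code, the exponential dependence on $n$ therefore remains.

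Another line of work explores only part of the trellis. It includes sequential decoding \cite{fano} and reduced-search BCJR decoding \cite{franz}. These methods need wrong paths to become unlikely soon after they leave the correct one. Their analysis depends on the column distances of the code \cite{chevillat}, and codes are designed specially for them \cite{senk}. Local optimality tests reduce the average cost of ML decoding at high signal-to-noise ratio \cite{luo}. We know of no published near-optimal decoder whose cost is $2^{o(n)}$ for all codes at a fixed noise level.

In this paper, we give such a decoder for binary linear time-invariant codes with a fixed number of inputs and outputs, used on symmetric memoryless channels. Theorem 1 approximates the full BCJR soft output on unterminated frames, and is subexponential for frame lengths up to nearly $n^2$. It assumes nothing about the generator polynomials or the noise level, and the rate may lie on either side of capacity. Theorem 2 treats much longer, terminated frames of minimal encoders. It compares the frame error rate with that of Viterbi decoding on a slightly worse channel. Both guarantees hold on average over the channel noise and allow a small additive error.

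The decoder computes backward metrics over longer and longer windows, and uses the shorter windows to guide a random search in the longer ones. Time invariance makes the average cost of these extensions small, because the entropy of an input symbol can fall by only a bounded amount over all window lengths together. Linearity and channel symmetry keep the actual cost close to the average.

Several tools are borrowed. Unbiased estimation by random tree search goes back at least to Knuth \cite{knuth}. Look-ahead and nesting are established techniques in sequential Monte Carlo \cite{lin,naesseth}. Chatterjee and Diaconis \cite{cd} related the cost of importance sampling to a relative entropy and its concentration. We obtain concentration from the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{mos}, which Liu, van Handel and Verd\'u \cite{lhv} applied to coding converses. Theorem 2 uses the erasure-channel area argument \cite{exit}. That a known boundary and a repeating structure can make decoding easier is familiar from spatially coupled ensembles \cite{kru}. Here the effect is proved for each individual code.

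Section II gives the model and the main theorem. Section III bounds the cost of lengthening a window. Section IV constructs the decoder, and Section V applies it to long terminated frames. Section VI concludes the paper. The proofs are in the Appendix.

\section{Subexponential MAP Decoding}

\subsection{Codes and channels}

Fix $1\le r\le N$. A rate-$r/N$ encoder of memory $n$ is a linear system over GF(2),
\begin{equation}\label{enc}
s_0=0,\qquad s_t=\mathbf{A}s_{t-1}+\mathbf{B}b_t,\qquad c_t=\mathbf{C}s_{t-1}+\mathbf{D}b_t ,
\end{equation}
where the state $s_t$ has $n$ bits, the input $b_t$ has $r$ bits and the output $c_t$ has $N$ bits. It may be recursive or feed-forward. The inputs are independent and uniform. We write $b_t^u=(b_t,\ldots,b_u)$, and similarly for other sequences.

The symbols $x_{t,i}=(-1)^{c_{t,i}}$ of output stream $i$ pass through a binary-input symmetric memoryless channel, which may depend on $i$ but not on $t$. As in \cite{li}, the decoder receives the soft symbol estimates $y_{t,i}\in[-1,1]$ computed from the individual channel outputs. Channel symmetry means that
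\begin{equation}\label{chan}
y_{t,i}=x_{t,i}z_{t,i},\qquad z_{t,i}\sim(1+z)\,Q_i(dz),
\end{equation}
where $Q_i$ is a probability measure on $[-1,1]$ invariant under $z\mapsto-z$. The $z_{t,i}$ are independent of each other and of the inputs. We call this collection of channels $W$. The model covers BPSK on the Gaussian channel, the binary symmetric channel and the erasure channel. A rate-1 code whose information bits have a priori values of the form (\ref{chan}) is a case of $r=1$, $N=2$.

Entropies are in nats, and $h$ is the binary entropy function. An operation is a real arithmetic operation, a comparison or a uniform random draw. Constants in $O(\cdot)$ depend only on $N$ unless stated otherwise.

\subsection{The main result}

We first show why discarding unlikely states in the forward recursion cannot work for all codes.

\textbf{Example 1:} Take $n$ even and the systematic feed-forward code with parity polynomial $1+x^{n/2}g_1(x)$, where $g_1$ has degree $n/2$. For the first $n/2$ steps it is a repetition code. At any fixed level of Gaussian noise, the $n/2$ information bits stored in $s_{n/2}$ are conditionally independent given $y_1^{n/2}$, and each has the same positive conditional entropy. A list of $2^{o(n)}$ states chosen from $y_1^{n/2}$ thus contains the true state with vanishing probability. Further information about $b_1$ arrives only after a delay of $n/2$.

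A decoder for all codes must find such delayed information without enumerating the inputs in between. The following theorem says that this is always possible.

\textbf{Theorem 1 - Subexponential approximation of BCJR MAP decoding:} Let $2\le n\le K$, $0<\delta\le1/2$ and $\Lambda=\ln(K/\delta)$. There is a randomized decoder which, given any encoder (\ref{enc}) and the observations $y_1^K$ of an unterminated frame sent over any channel (\ref{chan}), performs at most
\begin{equation}\label{cost}
\exp\left(O\left((nK\Lambda)^{1/3}\ln^2K\right)\right)
\end{equation}
operations and estimates all the APPs $P(b_t=b\,|\,y_1^K)$ and $P(c_t=c\,|\,y_1^K)$, $1\le t\le K$. With probability at least $1-\delta$ over the inputs, the noise and the decoder's coins, every estimate is within $\delta$ of the exact value.

Proof: See Appendix F.

The decoder needs no precomputed information about the code. Hard decisions on its output have a symbol error probability within $3\delta$ of that of the MAP decoder.

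\section{The Look-Ahead Entropy of a Convolutional Code}

\subsection{The entropy profile}

Define the \textit{look-ahead entropy}
\[
f(\ell)=H(b_1\,|\,y_1^\ell),\qquad \ell\ge1 .
\]
It is nonincreasing and lies in $[0,r\ln2]$. We denote its limit by $f(\infty)$.

\begin{lemma}\label{profile}
For $1\le d\le\ell$,
\begin{gather}
H(b_1^d\,|\,y_1^\ell)=\sum_{i=0}^{d-1}f(\ell-i),\label{chain}\\
d\,\bigl(f(\ell)-f(\infty)\bigr)\le H(s_d\,|\,y_1^\ell)\le n\ln2 .\label{excess}
\end{gather}
\end{lemma}

Proof: See Appendix A.

Equation (\ref{chain}) motivates the decoder. Suppose that windows of length $\ell$ can be decoded. To decode one of length $\ell+k$, we could try all values of its first $k$ inputs, which multiplies the cost by $2^{rk}$. We can instead draw these inputs from their posterior given the first $\ell$ observations. The $k$ new observations reduce their entropy by only about $k(f(\ell)-f(\ell+k))$, and this should be the logarithm of the number of draws required. Over all $K/k$ extensions these logarithms add up to $O(k)$ instead of $O(K)$. To turn this into a proof, we must control the fluctuations around the entropies.

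\subsection{Concentration}

Let $0<\tau\le1/4$ and $\alpha=1-2\tau$. For $a=0,1,2$, let $W_a$ be the channel with noise laws $(1+\alpha^az)Q_i(dz)$. Thus $W_0=W$, and $W_{a+1}$ is obtained by reversing the sign of each output of $W_a$ independently with probability $\tau$. Let $f_a$ be the look-ahead entropy on $W_a$. Then $f_0\le f_1\le f_2$.

\begin{lemma}\label{sandwich}
Fix $1\le d\le\ell$ and $\Theta>0$, and let $H_a$ be the value of $H(b_1^d\,|\,y_1^\ell)$ on $W_a$. On the channel $W_1$, with probability at least $1-2e^{-\Theta}$, the posterior probability of the transmitted $b_1^d$ satisfies
\begin{equation}\label{sand}
H_0-\Theta/\tau\ \le\ -\ln P(b_1^d\,|\,y_1^\ell)\ \le\ H_2+\Theta/\tau .
\end{equation}
The same holds for $P(b_{t+1}^{t+d}\,|\,s_t,y_{t+1}^{t+\ell})$, for each fixed $t$.
\end{lemma}

Proof: See Appendix B.

The term $\Theta/\tau$ does not grow with the window length. The gaps $H_2-H_0$ may be large for some windows, but the chain rule bounds their sum.

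\subsection{Choice of the window lengths}

Put $U=(nK\Lambda)^{1/3}$. If $U\ge n/4$, the BCJR algorithm itself satisfies Theorem 1. We therefore assume $U<n/4$, which implies $U>2$ and $\Lambda\le U$. Set
\begin{equation}\label{param}
\tau=\frac UK,\qquad \theta=\frac{\delta^2}{2^{N+8}K^4},\qquad \Theta=\ln\frac1\theta=O(\Lambda).
\end{equation}
Let $L$ be the power of two in $[n/U,2n/U)$, so that $4\le L<K$. Let $K'$ be the power of two in $[K,2K)$. Define
\[
\ell_0=L,\qquad \ell_j=\ell_{j-1}+k_j,\qquad k_j=2^{\lfloor\log_2\ell_{j-1}\rfloor}/L ,
\]
and stop at $\ell_J=K'$. Each doubling of the length takes $L$ equal steps, so $J\le L\log_2K'$. A \textit{window} is a pair $(t,u)$ with $0\le t\le u\le K$. Its \textit{level} is the least $j$ with $u-t\le\ell_j$. Finally, let
\begin{equation}\label{budget}
\Gamma=\left\lceil NK'h(2\tau)+\frac{2n}{L}\log_2K'+J\left(\frac{2\Theta}{\tau}+1\right)\right\rceil=O(U\ln K).
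\end{equation}

The decoder begins by reversing the sign of each received value independently with probability $\tau$. The result $\tilde y$ is an output of $W_1$. The information lost in this step is recovered in Section IV-C.

\begin{lemma}\label{levels}
There are nonnegative integers $m_1^*,\ldots,m_J^*$ with sum at most $\Gamma$, depending on the code and the channel, for which the following event has probability at least $1-2K^3\theta$. For every window $(t,u)$ of level $j\ge1$ and every $1\le d\le k_j$, the transmitted sequence satisfies
\begin{equation}\label{ratio}
P(b_{t+1}^{t+d}\,|\,s_t,\tilde y_{t+1}^{u})\le e^{m_j^*}\,P(b_{t+1}^{t+d}\,|\,s_t,\tilde y_{t+1}^{\,t+\ell_{j-1}}).
\end{equation}
\end{lemma}

Proof: See Appendix C.

\section{Nested Representation of MAP Decoding}

\subsection{The pruned encoding tree}

Consider the tree of input strings $\ba$ of length $|\ba|\le d$. Let $\ba^-$ be the parent of $\ba$. A \textit{guide} assigns a number $\pi(\ba)\ge0$ to each nonempty string. Put
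\[
\rho(\emptyset)=1,\qquad \rho(\ba)=\min\{\rho(\ba^-),\pi(\ba)\}.
\]
The \textit{pruned search} keeps the root, and keeps each child $\ba$ of a kept node independently with probability $\rho(\ba)/\rho(\ba^-)$. A string $\ba$ is thus kept with probability $\rho(\ba)\le\pi(\ba)$. The guide is evaluated only at children of kept nodes.

\begin{lemma}\label{search}
Let $p$ be a probability distribution on the leaves, extended to their prefixes by summation, and let $\zeta>0$. Let $G$ be a set of leaves such that $\pi(\ba')\ge p(\ba')/\zeta$ for every nonempty prefix $\ba'$ of a member of $G$, including the member itself. Then
\[
S=\sum_{\ba\in G,\ \ba\ \mathrm{kept}}\frac{p(\ba)}{\rho(\ba)}
\]
has mean $p(G)$ and variance at most $d\zeta$.
\end{lemma}

Proof: See Appendix D.

Only the worst error of the guide along a path matters here. Errors at different depths do not multiply.

\subsection{Backward decoding}

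Let the encoder start in state $s$ at time $t$ and read $\ba$. Write $s\cdot\ba$ for its final state. With $x_{k,i}$ denoting the modulated outputs, define the path metric and the backward metric of a window by
\[
\gamma(\ba)=2^{-r|\ba|}\prod_{k=t+1}^{t+|\ba|}\prod_{i=1}^N(1+\alpha x_{k,i}\tilde y_{k,i}),
\qquad
\beta_{t,u}(s)=\sum_{|\ba|=u-t}\gamma(\ba).
\]
Both are positive, and $\beta_{u,u}=1$. For $|\ba|\le u-t$, the posterior probability of $\ba$ given $s_t=s$ and $\tilde y_{t+1}^u$ is
\begin{equation}\label{post}
p_u(\ba)=\frac{\gamma(\ba)\,\beta_{t+|\ba|,u}(s\cdot\ba)}{\beta_{t,u}(s)} .
\end{equation}

Fix a vector $\mathbf m=(m_1,\ldots,m_J)$ of nonnegative integers, and put
\[
M_j=e^{m_j}\theta^{-j-4},\qquad R_j=M_j\theta^{-j-1}.
\]
We define estimates $\hat\beta_{t,u}(s)$ by recursion on the level. At level 0, $\hat\beta_{t,u}(s)=\beta_{t,u}(s)$ is computed by enumeration. At level $j\ge1$, put
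\[
v=u-\ell_{j-1},\qquad w=t+\ell_{j-1},
\]
so that $t<v\le w<u$ and $v-t\le k_j$. Run the pruned search to depth $v-t$ with the guide
\begin{equation}\label{guide}
\pi(\ba)=M_j\,\frac{\gamma(\ba)\,\hat\beta_{t+|\ba|,w}(s\cdot\ba)}{\hat\beta_{t,w}(s)},
\end{equation}
taken to be zero if the denominator is zero. Return
\begin{equation}\label{est}
\hat\beta_{t,u}(s)=\sum_{\text{kept leaves }\ba}\frac{\gamma(\ba)\,\hat\beta_{v,u}(s\cdot\ba)}{\rho(\ba)} .
\end{equation}
If more than $R_j$ nonempty strings are kept, the search \textit{overflows}, and we stop it and return zero.

All estimates on the right of (\ref{guide}) and (\ref{est}) have lower level. Each triple $(t,u,s)$ has its own independent coins. Its estimate is computed when first needed and then stored.

\begin{lemma}\label{nested}
For every $\mathbf m$, $\tilde y$, window and state, the mean of $\hat\beta_{t,u}(s)$ over the coins is at most $\beta_{t,u}(s)$. If $\mathbf m=\mathbf m^*$, then with probability at least $1-7K^3\theta$ the transmitted states satisfy
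\[
\hat\beta_{t,u}(s_t)\ge\theta^J\beta_{t,u}(s_t)\quad\text{for every window }(t,u).
\]
\end{lemma}

Proof: See Appendix E.

No lower bound is claimed at other states, and none is needed.

\subsection{The bidirectional decoder output}

The vector $\mathbf m^*$ is unknown. The decoder therefore uses all vectors $\mathbf m$ with sum at most $\Gamma$. There are at most $2^{\Gamma+J}$ of them. Let $\bar\beta_t(s)$ be the average of $\hat\beta_{t,K}(s)$ over these vectors. Put
\begin{gather*}
\kappa=\theta^J2^{-\Gamma-J},\qquad \omega=\lceil2NK\tau+\Theta\rceil,\qquad \Omega=(NK+1)^\omega,\\
M=\Omega\kappa^{-1}\theta^{-6},\qquad R=M\kappa^{-1}\theta^{-2}.
\end{gather*}
One last pruned search starts from the zero state at time 0 and runs to depth $K$, with the guide
\begin{equation}\label{topguide}
\pi(\ba)=M\,\frac{\gamma(\ba)\,\bar\beta_{|\ba|}(0\cdot\ba)}{\bar\beta_0(0)},
\end{equation}
again zero if the denominator is zero. It overflows if more than $R$ nonempty strings are kept. Each kept leaf receives the weight
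\begin{equation}\label{weight}
\frac1{\rho(\ba)}\prod_{k=1}^K\prod_{i=1}^N(1+x_{k,i}y_{k,i}),
\end{equation}
which uses the original observations. The estimate of an APP is the fraction of the total weight carried by leaves that have the symbol in question. If the search overflows or the total weight is zero, the decoder returns uniform APPs. This is the decoder of Theorem 1.

\section{Decoding of Long Terminated Frames}

The bound (\ref{cost}) gives no saving once $K$ reaches $n^2$. For longer frames we use a sliding window with decision feedback. In this section, constants may depend on $N$ and on a fixed $0<\epsilon<1$.

Call the encoder \textit{observable} if $s_t$ is determined by $c_{t+1}^{t+n}$. Minimal encoders have this property (see \cite{lfmt}). Indeed, the states that admit $j$ consecutive zero outputs form a decreasing chain of subspaces, which is constant for $j\ge n$. A nonzero state in the last subspace would have the same possible future outputs as the zero state, contrary to minimality.

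Let $W^{[\epsilon]}$ be $W$ with each output erased independently with probability $\epsilon$. A \textit{detour} is a finite path that starts from the zero state with a nonzero input and ends on its first return to that state. Let $P_{\rm ev}$ be the \textit{first-event error probability} on $W^{[\epsilon]}$. This is the probability that, when zeros are sent, some detour starting at time 1 is at least as likely as the zero path of the same length. The usual union bound on the frame error rate of Viterbi decoding on $W^{[\epsilon]}$ is $KP_{\rm ev}$.

\begin{lemma}\label{delay}
Let the encoder be observable, and let each of the $N$ channels in $W$ have capacity at least $\epsilon$ nats. For every integer $\lambda\ge1$, the look-ahead entropy on $W$ satisfies
\[
f(\ell^*)\le2P_{\rm ev}\ln\frac{2^re}{P_{\rm ev}}+3N2^{-\lambda},
\qquad \ell^*=1+2n\lambda\left\lceil2\lambda^2/\epsilon^2\right\rceil .
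\]
\end{lemma}

Proof: See Appendix G.

\textbf{Theorem 2 - Subexponential decoding of long terminated frames:} Assume the hypotheses of Lemma \ref{delay}, and let $2\le n\le K$, $0<\delta\le1/2$ and $\Lambda=\ln(K/\delta)$. Let $K$ information symbols be followed by a tail that returns the encoder to the zero state. There is a randomized decoder, allowed to draw samples of the channel noise, whose frame error rate on $W$ is at most
\[
2KP_{\rm ev}\ln\frac{2^re}{P_{\rm ev}}+\delta ,
\]
and which performs at most $\exp(O(n^{2/3}\Lambda^{4/3}\ln^2(n\Lambda)))$ operations per information symbol.

Proof: See Appendix H.

The cost is at most $\exp(n^{2/3+o(1)})$ when $K/\delta$ is polynomial in $n$. It is still $2^{o(n)}$ when $K/\delta\le\exp(n^{1/5})$.

\section{Conclusions}

For every binary linear time-invariant encoder with a fixed number of outputs, the BCJR soft output on a symmetric memoryless channel can be approximated with high probability in time subexponential in the memory, on unterminated frames of length up to $n^{2-c}$. With a small channel margin, codes with minimal encoders that are reliable under Viterbi decoding can also be decoded reliably in subexponential time on much longer terminated frames.

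These are asymptotic results, and we claim no saving at the memories used in practice. The additive error $\delta$ means that error probabilities exponentially small in $n$ are not reproduced at subexponential cost. Theorem 1 does not use the information in a known final state. Time invariance is an important hypothesis. A time-varying encoder can store a block and then emit its image under an arbitrary linear map, so the same bound for such encoders would give subexponential decoders for all linear block codes. We do not know whether the exponent $2/3$ can be lowered, or whether polynomial time is possible.

\section{Appendix}

\subsection{Proof of Lemma 1}

Given $b_1^i$, the observations $y_1^i$ are independent of the later inputs and noise. The response of the encoder to the known state $s_i$ can be removed from the later observations by sign changes. By linearity and time invariance, what remains is a frame started from the zero state. Hence $H(b_{i+1}|b_1^i,y_1^\ell)=f(\ell-i)$, and the chain rule gives (\ref{chain}).

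Given $s_d$, the pair $(b_1^d,y_1^d)$ is independent of all later observations. So for $\ell'>\ell$,
\[
H(b_1^d|y_1^\ell)-H(b_1^d|y_1^{\ell'})=I(s_d;y_{\ell+1}^{\ell'}\,|\,y_1^\ell)\le H(s_d|y_1^\ell).
\]
By (\ref{chain}), the first entropy is at least $df(\ell)$, and the second tends to $df(\infty)$ as $\ell'\to\infty$. This proves Lemma 1.

\subsection{Proof of Lemma 2}

\textit{Step 1: Reverse hypercontractivity.} We need the following case of the inequality of \cite{mos}, and include its proof. On a finite product of probability spaces, let $TF$ be the mean of $F$ after each coordinate is independently resampled with probability $\tau$. If $F$ is bounded between two positive constants, then
\begin{equation}\label{rh}
\E\ln TF\ge\tau^{-1}\ln\E F^\tau .
\end{equation}

For one coordinate, scale $F$ so that $\E F=1$. For $x>0$ put $\nu=\tau+(1-\tau)x$ and
\[
\psi(x)=\ln\nu+\tau(x-1)-\frac{x^\tau-1}{\tau},\qquad
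\psi'(x)=\frac{1-\tau}{\nu}+\tau-x^{\tau-1}.
\]
We use the inequality of arithmetic and geometric means twice. If $x\le1$, then $(1-\tau)/\nu+\tau\le1/\nu\le x^{\tau-1}$. If $x\ge1$, then $(1-\tau)/\nu+\tau\ge\nu^{\tau-1}\ge x^{\tau-1}$. Hence $\psi\ge\psi(1)=0$. Taking the mean of $\psi(F)$ gives
\[
\E\ln TF\ge\tau^{-1}(\E F^\tau-1)\ge\tau^{-1}\ln\E F^\tau .
\]

For several coordinates, write $T=T_1T'$ and $\E=\E_1\E'$, where the index 1 refers to the first coordinate. The one-coordinate case, the convexity of $\varphi\mapsto\ln\E_1e^{\tau\varphi}$, and induction give in turn
\[
\E\ln TF\ge\tau^{-1}\E'\ln\E_1(T'F)^\tau\ge\tau^{-1}\ln\E_1e^{\tau\E'\ln T'F}\ge\tau^{-1}\ln\E F^\tau .
\]

Now let $(z,z')$ consist of independent pairs of coordinates, and suppose that the joint law of each pair is at least $\tau$ times the product of its marginals. Then $z'$ can be produced from a vector $z''$, coupled with $z$ and having the law of $z'$, by resampling each coordinate with probability $\tau$. Thus $\Pr(z'\in\mathcal A|z)=\E[T1_{\mathcal A}(z'')|z]$ for any set $\mathcal A$. Apply Jensen's inequality and (\ref{rh}), with $F$ decreasing to $1_{\mathcal A}$. Since the hypothesis is symmetric in $z$ and $z'$, we obtain both
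\begin{align}
\E\ln\Pr(z'\in\mathcal A\,|\,z)&\ge\tau^{-1}\ln\Pr(z'\in\mathcal A),\label{set1}\\
\E\ln\Pr(z\in\mathcal A\,|\,z')&\ge\tau^{-1}\ln\Pr(z\in\mathcal A).\label{set2}
\end{align}

\textit{Step 2: Symmetry.} In Bayes' formula on $W_a$, add the transmitted input sequence to the variable of summation. By linearity, the posterior probability of the transmitted $b_1^d$ becomes
\[
F_a(z)=\frac{\sum_{\ba:\,a_1^d=0}\ \prod_{k,i}(1+\alpha^ax_{k,i}(\ba)z_{k,i})}{\sum_{\ba}\ \prod_{k,i}(1+\alpha^ax_{k,i}(\ba)z_{k,i})} .
\]
Here $\ba$ ranges over strings of length $\ell$, and $x(\ba)$ is the modulated output from the zero state. This is a function of the noise alone. The same function of the shifted noise gives the posterior for a window starting from $s_t$, so it suffices to treat $t=0$. Note that $H_a=-\E\ln F_a$.

\textit{Step 3: A coupling.} Let $a\in\{0,1\}$ and let $y$ be an output of $W_a$, with noise $z$. Keep each coordinate with probability $\alpha$, and otherwise replace it by a fresh sample from $Q_i$. Call the result $y'$. Since $Q_i$ is symmetric, the noise $z'$ of $y'$ arises from $z$ by the same rule, and $y'$ is an output of $W_{a+1}$. A coordinate is replaced with probability $2\tau$, and $2Q_i\ge(1+\alpha^{a+1}z)Q_i$. Hence (\ref{set1}) and (\ref{set2}) apply.

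Let $q(\cdot|y)$ be the posterior of $b_1^d$ given $y'$, averaged over these replacements. It is a probability distribution determined by $y$. Its value at the transmitted $b_1^d$ is $q(z)=\E[F_{a+1}(z')|z]$. As for any such distribution,
\begin{equation}\label{gibbs}
H_a\le-\E\ln q(z),\qquad \E\,[q(z)/F_a(z)]\le1 .
\end{equation}

\textit{Step 4: The two tails.} Take $a=0$, $g=H_0-\Theta/\tau$ and $\mathcal A=\{F_1\ge e^{-g}\}$. Then $q(z)\ge e^{-g}\Pr(z'\in\mathcal A|z)$. By (\ref{gibbs}) and (\ref{set1}),
\[
H_0\le g-\tau^{-1}\ln\Pr(z'\in\mathcal A),
\]
so $\Pr(z'\in\mathcal A)\le e^{-\Theta}$.

Next take $a=1$, $g=H_2+\Theta/\tau$ and $\mathcal A=\{F_1\le e^{-g}\}$. By (\ref{gibbs}), Jensen's inequality and (\ref{set2}),
\[
e^{-g}\ge\E[1_{\mathcal A}(z)q(z)]=\E[F_2(z')\Pr(z\in\mathcal A|z')]\ge e^{-H_2}\Pr(z\in\mathcal A)^{1/\tau}.
\]
So $\Pr(z\in\mathcal A)\le e^{-\Theta}$. This proves Lemma 2.

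\subsection{Proof of Lemma 3}

Define
\[
\Delta_j=\sum_{i=0}^{k_j-1}\bigl[f_2(\ell_{j-1}-i)-f_0(\ell_j-i)\bigr],\qquad m_j^*=\lceil\Delta_j+2\Theta/\tau\rceil .
\]
Every bracket is nonnegative. There are at most $K^3$ triples $(t,d,\ell)$ with $1\le d\le\ell\le K-t$. With probability at least $1-2K^3\theta$, the bounds (\ref{sand}) hold for all of them. Then, by (\ref{chain}), the logarithm of the ratio of the two posteriors in (\ref{ratio}) is at most
\[
\sum_{i=0}^{d-1}\bigl[f_2(\ell_{j-1}-i)-f_0(u-t-i)\bigr]+2\Theta/\tau .
\]
This is at most $m_j^*$, because $u-t\le\ell_j$, $d\le k_j$ and $f_0$ is nonincreasing.

It remains to bound the sum. Consider the $L$ steps from a power of two $\ell$ to $2\ell$, each of size $k=\ell/L$. Their values $\Delta_j$ add up to
\[
\sum_{i=\ell-k+1}^{2\ell-k}f_2(i)-\sum_{i=\ell+1}^{2\ell}f_0(i)
=\sum_{i=\ell+1}^{2\ell}\bigl[f_2(i)-f_0(i)\bigr]+\sum_{i=\ell-k+1}^{\ell}\bigl[f_2(i)-f_2(i+\ell)\bigr].
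\]
By (\ref{excess}), $f_2(i)-f_2(\infty)\le n/i$. Since $i\ge\ell/2$ in the last sum, that sum is at most $2n/L$.

By (\ref{chain}), $\sum_{i=1}^{K'}[f_2(i)-f_0(i)]$ is the increase of $H(b_1^{K'}|y_1^{K'})$ when $W_0$ is replaced by $W_2$. The channel $W_2$ is $W_0$ followed by sign reversals of probability $2\tau(1-\tau)$. The increase is at most the entropy of the reversal pattern, which is at most $NK'h(2\tau)$. Adding over at most $\log_2K'$ doublings gives $\sum_jm_j^*\le\Gamma$. This proves Lemma 3.

\subsection{Proof of Lemma 4}

We may delete the leaves with $p=0$ from $G$. Since $p$ is nonincreasing along a path, every prefix $\ba'$ of a member of $G$ has $\rho(\ba')\ge\min\{1,p(\ba')/\zeta\}>0$. This gives the mean, and also $1/\rho(\ba')-1\le\zeta/p(\ba')$.

Two leaves $\ba_1,\ba_2$, possibly equal, with longest common prefix $\ba'$ are both kept with probability $\rho(\ba_1)\rho(\ba_2)/\rho(\ba')$. The pair contributes $p(\ba_1)p(\ba_2)(1/\rho(\ba')-1)$ to the variance. This is zero when $\ba'$ is empty. All pairs with a given nonempty $\ba'$ contribute at most $\zeta p(\ba')$ together. Summing over the $d$ depths gives at most $d\zeta$. This proves Lemma 4.

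\subsection{Proof of Lemma 5}

Given all estimates of lower level, the mean of (\ref{est}) is at most $\sum_{|\ba|=v-t}\gamma(\ba)\hat\beta_{v,u}(s\cdot\ba)$. An overflow only lowers the returned value. The first claim follows by induction on the level.

Now let $\mathbf m=\mathbf m^*$. Say that a window of level $j$ \textit{fails} if $\hat\beta_{t,u}(s_t)<\theta^j\beta_{t,u}(s_t)$. No window of level 0 fails. Fix a window of level $j\ge1$ and put $s=s_t$. For the analysis, let its search continue after an overflow. Let $G$ be the set of leaves $\ba$ such that
\begin{equation}\label{good}
\hat\beta_{v,u}(s\cdot\ba)\ge\theta^{j-1}\beta_{v,u}(s\cdot\ba)
\quad\text{and}\quad
\pi(\ba')\ge\theta^{-4}p_u(\ba')
\end{equation}
for all nonempty prefixes $\ba'$ of $\ba$. Let $S$ be the sum in Lemma 4, with $p=p_u$ and $\zeta=\theta^4$. We bound four events, using $K\theta\le1$.

(a) \textit{$\hat\beta_{t,w}(s)>\beta_{t,w}(s)/\theta$.} The coins are independent of the inputs and of $\tilde y$. By the first claim and Markov's inequality, this event has probability at most $\theta$.

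(b) \textit{$\hat\beta_{t,w}(s)\ge\theta^{j-1}\beta_{t,w}(s)$ and the search overflows.} Under the first condition, the conditional mean number of kept nonempty strings is at most
\[
\sum_{\ba}\pi(\ba)\le M_j\theta^{1-j}\sum_{\ba}\frac{\gamma(\ba)\hat\beta_{t+|\ba|,w}(s\cdot\ba)}{\beta_{t,w}(s)} .
\]
By the first claim and (\ref{post}), each depth contributes at most 1 to the mean of the last sum. So (b) has probability at most $KM_j\theta^{1-j}/R_j\le\theta$.

(c) \textit{$b_{t+1}^v\in G$ and $p_u(G)<2\theta$.} The set $G$ is determined by $s_t$, $\tilde y_{t+1}^u$ and the coins of lower level. Given these, $b_{t+1}^v$ has law $p_u$. So (c) has probability at most $2\theta$.

(d) \textit{$p_u(G)\ge2\theta$ and $S<\theta$.} The coins of this search are independent of $G$, $p_u$ and the guide. By Lemma 4 and Chebyshev's inequality, (d) has probability at most $K\theta^4/\theta^2\le\theta$.

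Suppose that the event of Lemma 3 holds, that no window of lower level fails, and that none of (a)-(d) occurs. For each nonempty prefix $\ba'$ of the transmitted $b_{t+1}^v$, equations (\ref{guide}), (\ref{post}) and (\ref{ratio}) give
\[
\pi(\ba')\ge M_j\,\theta^{j-1}\,\theta\,p_w(\ba')=\theta^{-4}e^{m_j^*}p_w(\ba')\ge\theta^{-4}p_u(\ba').
\]
The window $(v,u)$ does not fail, so $b_{t+1}^v\in G$. Excluding (c) and (d) gives $S\ge\theta$, and excluding (b) rules out an overflow. By (\ref{est}) and (\ref{good}),
\[
\hat\beta_{t,u}(s)\ge\theta^{j-1}\beta_{t,u}(s)\,S\ge\theta^j\beta_{t,u}(s),
\]
so the window does not fail.

There are at most $K^2$ windows of positive level. By induction on the level, no window fails outside an event of probability $2K^3\theta+5K^2\theta\le7K^3\theta$. This proves Lemma 5.

\subsection{Proof of Theorem 1}

\textit{Accuracy.} Let $p$ and $\tilde p$ be the posteriors of $b_1^K$ given $y_1^K$ and $\tilde y_1^K$, extended to prefixes. Thus $\tilde p$ is (\ref{post}) with $t=0$, $s=0$ and $u=K$.

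Let $\phi$ be the pattern of sign reversals, of weight $|\phi|$. Since $\E e^{|\phi|}\le e^{2NK\tau}$, we have $|\phi|\le\omega$ except with probability $\theta$. There are at most $\Omega$ patterns of weight at most $\omega$. Hence, except with probability $2\theta$, the actual pattern has $P(\phi|\tilde y_1^K)\ge\theta/\Omega$. Knowing $\tilde y$ and $\phi$ is equivalent to knowing $y$ and $\phi$, and $\phi$ is independent of the inputs and of $y$. In this case every string therefore satisfies
\begin{equation}\label{undo}
\tilde p(\ba)\ge P(\phi|\tilde y_1^K)\,p(\ba)\ge(\theta/\Omega)\,p(\ba).
\end{equation}

One of the averaged vectors is $\mathbf m^*$. By Lemma 5, except with probability $7K^3\theta$,
\begin{equation}\label{bar}
\bar\beta_t(s_t)\ge\kappa\beta_{t,K}(s_t),\qquad 0\le t\le K .
\end{equation}
The mean of $\bar\beta_t(s)$ is at most $\beta_{t,K}(s)$, so $\bar\beta_0(0)\le\beta_{0,K}(0)/\theta$ except with probability $\theta$. When these three bounds hold, every nonempty prefix $\ba'$ of the transmitted sequence has
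\[
\pi(\ba')\ge M\kappa\theta\,\tilde p(\ba')\ge\theta^{-4}p(\ba').
\]

Let $G$ be the set of leaves all of whose nonempty prefixes satisfy $\pi\ge\theta^{-4}p$, and put $\xi=10K^3\theta$. Given $y$, $\phi$ and the coins of the backward estimates, $G$ is fixed and $b_1^K$ has law $p$. Hence
\[
\E[1-p(G)]=\Pr(b_1^K\notin G)\le\xi .
\]
As in event (b) of Appendix E, the probability that (\ref{bar}) holds and the last search overflows is at most $KM/(\kappa R)\le\theta$. So an overflow has probability at most $\xi$.

For a set $\mathcal A$ of leaves, let $S(\mathcal A)$ be the sum of $p(\ba)/\rho(\ba)$ over its kept members, in the search continued after any overflow. Let $S$ be this sum over all leaves. Apply Lemma 4 to $\mathcal A\cap G$. The leaves outside $G$ contribute at most $1-p(G)$ both to $p(\mathcal A)$ and to the conditional mean of $S(\mathcal A)$. Therefore
\[
\E|S(\mathcal A)-p(\mathcal A)|\le\sqrt{K\theta^4}+2\xi\le3\xi .
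\]
In particular, $\E|S-1|\le3\xi$.

The weights (\ref{weight}) are proportional to $p(\ba)/\rho(\ba)$. Without an overflow, the decoder's estimate of $p(\mathcal A)$ is thus $S(\mathcal A)/S$, which differs from $S(\mathcal A)$ by at most $|S-1|$. The latter bound also holds for the default output when $S=0$. Including overflows, the mean absolute error of each APP is at most $7\xi$. There are at most $2^{N+1}K$ APPs. By Markov's inequality and (\ref{param}), the probability that some error exceeds $\delta$ is at most $140\cdot2^NK^4\theta/\delta\le\delta$.

\textit{Complexity.} Running the encoder along a path or looking up a stored value takes $K^{O(1)}$ operations. An estimate of level 0 costs $2^{rL}K^{O(1)}$. An estimate of level $j$ examines $O(R_j)$ nodes and calls $O(R_j)$ estimates of lower level. For any $\mathbf m$ with sum at most $\Gamma$, the logarithm of the cost of one estimate is therefore
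\[
O\Bigl(L+\ln K+\sum_{j=1}^J\ln R_j\Bigr)=O(\Gamma+J^2\Theta).
\]
The last search makes $O(2^{\Gamma+J}R)$ such calls, and $\ln R=O(\Gamma+J\Theta+\omega\ln K)$.

We have $J=O((n/U)\ln K)$, $\tau=U/K$ and $U^3=nK\Lambda$. Each of the three terms in (\ref{budget}) is thus $O(U\ln K)$. Also $\omega=O(U)$, and $n\le K$ gives
\[
J^2\Theta=O\left(n^2\Lambda U^{-2}\ln^2K\right)=O(U\ln^2K).
\]
The total cost is $\exp(O(U\ln^2K))$ on every input. This proves Theorem 1.

\subsection{Proof of Lemma 6}

Let $f^{[\chi]}$ and $y^{[\chi]}$ refer to $W$ with erasure probability $\chi\in[0,\epsilon]$. This is again a channel of the form (\ref{chan}). Put $\eta=f^{[\epsilon]}(\infty)$.

We first bound $\eta$. On $W^{[\epsilon]}$, suppose that $b_1^{t-1}$ and $s_\ell$ are known, and estimate $b_t$ from a most likely path between $s_{t-1}$ and $s_\ell$. If the estimate is wrong, the difference from the transmitted path begins with a detour. On that stretch the chosen path is at least as likely as the transmitted one, since otherwise it could be improved. The error probability is thus at most $P_{\rm ev}$. By (\ref{chain}), the chain rule and Fano's inequality,
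\[
\ell\eta\le H(b_1^\ell|y_1^\ell)\le n\ln2+\ell P_{\rm ev}\ln(2^re/P_{\rm ev}).
\]
Letting $\ell\to\infty$ gives $\eta\le P_{\rm ev}\ln(2^re/P_{\rm ev})$.

Put $\sigma=\epsilon/\lambda$, $g=\lceil2\lambda^2/\epsilon^2\rceil$ and $d=2ng$. We claim that, for $0\le\chi\le\epsilon-\sigma$ and $\ell\ge1$,
\begin{equation}\label{halve}
f^{[\chi]}(\ell+d)\le\eta+\tfrac12f^{[\chi+\sigma]}(\ell)+Ne^{-\lambda}.
\end{equation}
Write $F=f^{[\chi+\sigma]}(\ell)$. Use the observations of the first $\ell+d$ steps, and index their coordinates by a single letter $i$. Let $\mathcal I$ be the set of coordinates in the first $d$ steps. Let $P_i$ be the MAP error probability of the code bit $c_i$ given $y^{[\chi]}$.

A conditional entropy is affine in the erasure probability of each coordinate. Writing $\sim i$ for the other coordinates and $y_i$ for the unerased output, we have for $\chi'\ge\chi$
\[
\frac{\partial}{\partial\chi'}H(b_1^d\,|\,y^{[\chi']})
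=\sum_iI(b_1^d;y_i\,|\,y^{[\chi']}_{\sim i})
\ge\sum_{i\in\mathcal I}I(c_i;y_i\,|\,y^{[\chi']}_{\sim i})
\ge2\epsilon\sum_{i\in\mathcal I}P_i .
\]
For the last step, mutual information is concave in the input distribution. An input whose less likely value has probability $\mu$ therefore yields at least $2\mu$ times the capacity of a symmetric channel. Also, the error probability given $y^{[\chi']}_{\sim i}$ is at least $P_i$.

Integrate from $\chi$ to $\chi+\sigma$. By (\ref{chain}), the entropy at the upper end is at most $dF$. Hence $\sum_{i\in\mathcal I}P_i\le ngF/(\epsilon\sigma)$. Split the steps $ng+1,\ldots,2ng$ into $g$ runs of length $n$. On one run, say $d'+1,\ldots,d'+n$ with $d'\ge ng$, the sum of the $P_i$ is at most $nF/(\epsilon\sigma)$. The outputs in this run determine $s_{d'}$. Fano's inequality and the bound $h(\mu)\le\lambda\mu+e^{-\lambda}$ give
\[
H(s_{d'}\,|\,y^{[\chi]})\le\frac{\lambda nF}{\epsilon\sigma}+nNe^{-\lambda}.
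\]
Apply (\ref{excess}) with $d'$ in place of $d$. Since $f^{[\chi]}(\infty)\le\eta$ and $\lambda/(\epsilon\sigma g)\le1/2$, we obtain (\ref{halve}).

Start from $f^{[\epsilon]}(1)\le N$ and apply (\ref{halve}) $\lambda$ times. The result is
\[
f(1+\lambda d)\le2\eta+2Ne^{-\lambda}+N2^{-\lambda}.
\]
This proves Lemma 6.

\subsection{Proof of Theorem 2}

Take $\lambda=\lceil\log_2(6NK/\delta)\rceil$, let $\ell^*$ be as in Lemma 6, and put $\delta'=\delta/(6K)$.

The decoder first converts the frame to an unterminated one. It appends simulated channel outputs for zero code bits after the tail, up to time $K+\ell^*$. It then draws an input sequence that is zero up to time $K$ and uniform afterwards, encodes it, and multiplies the observations by the modulated result. By linearity, the new observations are those of an unterminated frame with independent uniform inputs, of which the first $K$ are the transmitted ones.

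For $t=1,\ldots,K$, the decoder computes a state from its previous decisions and removes the response to that state by sign changes. It applies Theorem 1 with accuracy $\delta'$ to the $\ell^*$ steps starting at time $t$. It then selects the value of $b_t$ with the largest estimated APP.

The first error of this decoder is also an error of the decoder that is given the correct previous inputs. For the latter, the exact MAP decision on a window errs with probability at most $f(\ell^*)$, because $1-\max p\le-\ln\max p\le H(p)$ for every distribution $p$. Estimating the APPs adds at most $3\delta'$. By Lemma 6, the frame error rate is at most
\[
K\bigl(f(\ell^*)+3\delta'\bigr)\le2KP_{\rm ev}\ln(2^re/P_{\rm ev})+\delta .
\]

Finally, $n\le\ell^*=O(n\Lambda^3)$ and $\ln(\ell^*/\delta')=O(\Lambda)$. By (\ref{cost}), each decision costs at most $\exp(O(n^{2/3}\Lambda^{4/3}\ln^2(n\Lambda)))$ operations. This proves Theorem 2.

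\end{document}
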